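# ADAPTIVITY FOR THE TIKHONOV FUNCTIONAL: THE SHARP RELAXATION THRESHOLD AND THE NUMBER OF EXCEPTIONAL REFINEMENTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study adaptive mesh refinements for the Tikhonov functional of a nonlinear operator with a Lipschitz continuous derivative that is compact at the regularized solution. The iterates are assumed to lie in a small sublevel set and to be computed with small relative tolerances. Each new finite element space has to capture a fixed fraction $\theta$ of the current gradient. For every $r\in(\sqrt{1-\theta^2},1)$, with the smallness depending only on $\theta$ and $r$ after scaling, each refinement outside an exceptional set reduces the distance to the regularized solution by the factor $r$. The size of this set is at most a constant times the number of singular values of the derivative above a constant times $\sqrt\alpha$. These two constants and $r$ do not depend on the regularization parameter $\alpha$, the operator or the mesh. Linear examples show that the threshold $\sqrt{1-\theta^2}$ is sharp and give a lower bound of the same form for the number of exceptions. A computable test selects a subsequence of meshes without exceptions. An application to a hyperbolic Coefficient Inverse Problem with smooth boundary excitation is given.

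**Key words.** ill-posed problems, Tikhonov functional, adaptive finite element method, relaxation property, singular values, coefficient inverse problem

**AMS subject classifications.** 65J20, 65N50, 65M32

## 1. Introduction

Let $x_\alpha$ be the minimizer of the Tikhonov functional $J_\alpha$ of an ill-posed equation $F(x)=0$, and let $x_n$ be its approximation in the finite element space $M_n$ obtained after $n$ mesh refinements. The *relaxation property* is the estimate

$$\|x_{n+1}-x_\alpha\|\le r\,\|x_n-x_\alpha\|,\qquad r\in(0,1). \tag{1.1}$$

Since $\alpha$ is small, two questions arise. **(A)** Can a local refinement rule provide (1.1) with a factor independent of $\alpha$? **(B)** If so, how often can (1.1) fail? This paper answers both.

The property (1.1) was first established by Beilina, Klibanov and Kokurin [3, Theorem 4.2] in a finite dimensional setting. Their factor exceeds $(1-c\alpha^2)^{1/2}$. Their hypotheses include an a priori bound for $\nabla x_\alpha$, and they force the maximal mesh size to be $O(\alpha^{7/2})$ and the error in the gradient to be $O(\alpha^5)$. Beilina and Klibanov [2, Theorem 5.2] later obtained an arbitrary factor. However, they require the maximal size of the new mesh to be $O(\alpha\|x_n-x_\alpha\|)$, which is a global refinement governed by the unknown error.

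We use instead the bulk criterion

$$\|P_{n+1}J_\alpha'(x_n)\|\ge\theta\,\|J'_\alpha(x_n)\|, \tag{1.2}$$

where $P_{n+1}$ is the orthogonal projection onto $M_{n+1}$ and $\theta\in(0,1]$ is fixed. Such criteria are due to Dörfler [9] and to Cohen, Dahmen and DeVore [7]. The angle in (1.2) also appears in [3, Theorem 4.1]. For a linear problem the standard argument [7,12] gives a contraction of the energy norm with the factor $(1-\theta^2/\mathrm{cond})^{1/2}$. Here the condition number is of order $1/\alpha$, so this factor degenerates too. For elliptic control problems, Gong and Yan [13] proved a contraction for sufficiently fine initial meshes.

The closest results for coarse initial meshes are those of Feischl, Führer and Praetorius [11] and of Bespalov, Haberl and Praetorius [4]. They show that a compact perturbation of an elliptic problem eventually ceases to affect the adaptivity. The index at which this happens comes from a weak convergence argument, which gives no bound for it. We adopt their view of the compact part as a perturbation, but we count the steps at which it matters. There is an analogy with the effect of outlying eigenvalues on conjugate gradients [1], although the spaces $M_n$ have no Krylov structure.

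Let $d(t)$ be the number of singular values of $F'(x_\alpha)$ exceeding $\sqrt t$. Take $r\in(\sqrt{1-\theta^2},1)$ and $0<\varepsilon\le(r^2+\theta^2-1)/100$. We assume that $F'$ is Lipschitz continuous, that $d(\varepsilon\alpha)<\infty$, that the relative computational errors are at most $\varepsilon$, and that $x_\alpha$ and the iterates lie in the sublevel set (2.4). The last condition expresses the availability of a good first guess; Remark 3.1 derives it from the hypotheses of [3] for small noise. We prove the following five results.

**(1)** The estimate (1.1) holds at all but at most $3\varepsilon^{-2}d(\varepsilon\alpha)$ refinements. At the same steps $\|J_\alpha'(x_n)\|/\alpha$ is a two-sided error estimator with constants independent of $\alpha$. No exceptions occur once the mesh resolves the dominant singular vectors. This is our *main* result (Theorem 4.1). The count does not involve the size of the large singular values. In particular, for finitely many measurements it is bounded uniformly in $\alpha$.

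**(2)** A computable test selects a subsequence of meshes along which relaxation holds at *every* step, with any prescribed factor. We bound the number of intermediate refinements (Theorem 4.2).

**(3)** Let $\theta<1$. For every strictly increasing sequence of finite element spaces and every prescribed sequence of positive singular values tending to zero, there is a linear problem for which (1.2) holds and (1.1) fails at least $d(2r\alpha/(1-r))$ times. There is another for which (1.1) with $r=\sqrt{1-\theta^2}$ fails at every step (Theorem 5.1).

**(4)** If the refinements are nearly minimal, then every algebraic rate of best approximation of $x_\alpha$ is attained asymptotically, with a constant independent of $\alpha$ (Theorem 6.1).

**(5)** For the Coefficient Inverse Problem (CIP) of [3] with smooth Neumann data vanishing near $t=0$, the bound in (1) is $O(\alpha^{-\nu})$ for every $\nu>0$, uniformly in the discretization of the coefficient (Theorem 7.1).

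We have not optimized the numerical constants.

Section 2 describes the framework and the refinement rule. Section 3 treats minimizers on subspaces and the linearization of the gradient. Relaxation is proved in section 4 and its sharpness in section 5. Section 6 estimates the number of elements, and section 7 deals with the CIP.

## 2. The Framework

Let $H$ and $H_1$ be real Hilbert spaces of any dimension, with scalar products $(\cdot,\cdot)$, $(\cdot,\cdot)_1$ and norms $\|\cdot\|$, $\|\cdot\|_1$. Let $D\subset H$ be open and convex. Let $F:D\to H_1$ be Fréchet differentiable, and suppose that for some $N_2>0$

$$\|F'(x)-F'(y)\|\le N_2\|x-y\|,\qquad x,y\in D. \tag{2.1}$$

The noisy data are included in $F$. Given a first guess $x_{glob}\in H$ and $\alpha>0$, set

$$J_\alpha(x)=\tfrac12\|F(x)\|_1^2+\tfrac\alpha2\|x-x_{glob}\|^2,\qquad J_\alpha'(x)=F'(x)^*F(x)+\alpha(x-x_{glob}). \tag{2.2}$$

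We fix three numbers

$$\theta\in(0,1],\qquad r\in\big(\sqrt{1-\theta^2},1\big),\qquad 0<\varepsilon\le\frac{r^2+\theta^2-1}{100}. \tag{2.3}$$

Thus $\varepsilon<\theta^2/100\le1/100$, which is used below without comment. We work in the sublevel set

$$U=\big\{x\in D:\ N_2\sqrt{2J_\alpha(x)}\le\varepsilon\alpha\big\}. \tag{2.4}$$

By (2.2), for all $x,y\in U$,

$$N_2\|F(x)\|_1\le\varepsilon\alpha,\qquad N_2\|x-x_{glob}\|\le\varepsilon\sqrt\alpha,\qquad N_2\|x-y\|\le2\varepsilon\sqrt\alpha. \tag{2.5}$$

If $F$ is affine, then $N_2$ may be taken arbitrarily small, so that $U$ contains any given bounded subset of $D$.

**Assumption 2.1.** The functional $J_\alpha$ attains its minimum over $D$ at a point $x_\alpha\in U$.

For a closed subspace $M\subset H$ let $P_M$ be the orthogonal projection onto $M$, and write $P_n=P_{M_n}$.

**Definition 2.1.** An *adaptive sequence* is a finite or infinite sequence of triples $(M_n,x_n,S_n)$, $n=0,1,\dots$, in which $M_n\subset M_{n+1}$ are closed subspaces of $H$, $x_n\in M_n\cap U$, $S_n\in H\setminus\{0\}$, and

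$$\|S_n-J_\alpha'(x_n)\|\le\varepsilon\|S_n\|,\qquad\|P_nS_n\|\le\varepsilon\|S_n\|, \tag{2.6}$$

$$\|P_{n+1}S_n\|\ge\theta\|S_n\|. \tag{2.7}$$

If there is a last index $N$, we put $M_{N+1}=H$. A *step* is an index $n$ for which $x_{n+1}$ is defined.

The vector $S_n$ is the computed gradient, and the second inequality in (2.6) is the stopping rule for the minimization on $M_n$. Exact minimizers with exact gradients satisfy (2.6). Computations with an absolute tolerance $\tau$, as in [3], satisfy it as long as $\|S_n\|\ge\tau/\varepsilon$.

**A local rule for the mesh refinement.** Let $H=L_2(\Omega)$ for a bounded polyhedral domain $\Omega$, and let $M_n$ consist of the continuous piecewise linear functions on a triangulation $T_n$. Write $\theta=\theta_1\theta_2$ with $\theta_1,\theta_2\in(0,1)$.

1. Mark a set of elements $E\in T_n$ for which the sum of the numbers $\|S_n\|^2_{L_2(E)}$ is at least $\theta_1^2\|S_n\|^2$.
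2. Refine each marked $E$ until $\|P_{W_E}S_n\|\ge\theta_2\|S_n\|_{L_2(E)}$, where $W_E$ is the space of the new finite element functions vanishing outside the interior of $E$. Then restore conformity by further refinement.

The second operation terminates, since smooth functions compactly supported in $E$ are dense in $L_2(E)$ and are uniform limits of their interpolants. The spaces $W_E\subset M_{n+1}$ are mutually orthogonal, so (2.7) follows. The rule involves neither $x_\alpha$ nor any constant related to $F$ or $\alpha$.

## 3. Minimizers on Subspaces and Linearization of the Gradient

### 3.1. Minimizers on subspaces

The first lemma is a convexity statement of a familiar kind; compare [3, Theorems 3.1 and 3.2] and [6].

**Lemma 3.1.** *Let $M$ be a closed subspace with $M\cap U\ne\varnothing$. Then $J_\alpha$ has at most one minimizer $x_M$ on $D\cap M$. If $D$ contains the closed ball of radius $\varepsilon\sqrt\alpha/N_2$ centered at $x_{glob}$, then $x_M$ exists, $x_M\in U$ and $P_MJ'_\alpha(x_M)=0$. In this case Assumption 2.1 holds.*

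**Proof.** Let $x,y\in U$, $z=(x+y)/2$, $t=\|x-y\|$ and $\bar F=(F(x)+F(y))/2$. Taylor's formula at $z$ gives $\|F(z)-\bar F\|_1\le N_2t^2/8$. Hence, by (2.5),

$$\|F(z)\|_1^2\le\|\bar F\|_1^2+(\varepsilon/4+\varepsilon^2/16)\alpha t^2.$$

The parallelogram law now yields

$$J_\alpha(z)\le\tfrac12\big(J_\alpha(x)+J_\alpha(y)\big)-\alpha t^2/16.$$

Any minimizer lies in $U$, so it is unique. Moreover, a minimizing sequence in $U\cap M$ is a Cauchy sequence. If $D$ contains the ball, then $U$ is closed by (2.5), and the limit is a minimizer. Since $D$ is open, $P_MJ_\alpha'(x_M)=0$. Taking $M=H$ gives the last assertion. $\square$

**Remark 3.1.** In [3], $D$ is the unit ball around an exact solution $x^*$, and

$$\|F'\|\le N_1,\qquad\|F(x^*)\|_1\le\delta,\qquad\|x_{glob}-x^*\|\le\delta^{\mu_1},\qquad\alpha=\delta^{\mu_2},$$

where $0<\mu_2<\mu_1<1$. Therefore

$$\sqrt{2J_\alpha(x)}\le\delta+\delta^{\mu_1}+(N_1+1)\|x-x^*\|.$$

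For small $\delta$ the ball of Lemma 3.1 lies in $D$, and $U$ contains the ball of radius $\varepsilon\alpha/(2N_2(N_1+1))$ around $x^*$. In particular $x_{glob}\in U$. So the process may start on any mesh that carries the first guess, however coarse. It may also start on any mesh admitted by [3, Assumption 4.1], because then $\|P_0x_\alpha-x^*\|=O(\alpha^2+\delta^{\mu_1})$. A descent method started from the previous iterate never leaves $U$.

### 3.2. Linearization

From here through section 4, Assumption 2.1 is in force and an adaptive sequence is fixed. Put $K=F'(x_\alpha)$ and $B=\alpha^{-1/2}K$. Let $d(t)$ be the rank of the spectral projection of $K^*K$ for the interval $(t,\infty)$, and let $\Pi$ be this projection for $t=\varepsilon\alpha$. We assume that

$$d:=d(\varepsilon\alpha)=\operatorname{rank}\Pi<\infty. \tag{3.1}$$

This is true if $K$ is compact, and hence always in the setting of [2,3].

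Introduce the *energy* scalar product and norm

$$\langle u,v\rangle=(u,v)+(Bu,Bv)_1,\qquad|u|=\langle u,u\rangle^{1/2}\ge\|u\|.$$

The projection $\Pi$ commutes with $B^*B$. So it is orthogonal in both scalar products, and

$$\|B(I-\Pi)\|^2=\|(I-\Pi)B^*B\|\le\varepsilon. \tag{3.2}$$

Let $Q_n$ be the projection onto $M_n$ that is orthogonal in the energy product. Denote

$$e_n=x_n-x_\alpha,\qquad f_n=Q_nx_\alpha-x_\alpha,\qquad a_n=|f_n|,\qquad s_n=S_n/\alpha,\qquad\eta_n=\|s_n\|.$$

We have $e_n-f_n\in M_n$, and $f_n-f_k\in M_k$ for $k\ge n$. Therefore, for $k\ge n$,

$$|e_n|^2=a_n^2+|e_n-f_n|^2,\qquad\langle f_n,f_k\rangle=a_k^2,\qquad a_n^2=a_k^2+|f_n-f_k|^2. \tag{3.3}$$

In particular, $a_n$ is nonincreasing. The point of the next lemma is that its constants do not involve $\|B\|$.

**Lemma 3.2.** *For every $n$,*

$$|e_n|\le(1+3\varepsilon)\eta_n, \tag{3.4}$$

$$\|(I-\Pi)(s_n-e_n)\|\le4\varepsilon\eta_n,\qquad\|s_n-e_n\|\le3\eta_n, \tag{3.5}$$

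$$|e_n-f_n|\le4\varepsilon\eta_n. \tag{3.6}$$

**Proof.** Since $J'_\alpha(x_\alpha)=0$,

$$J_\alpha'(x_n)=\alpha e_n+K^*\big(F(x_n)-F(x_\alpha)\big)+\big(F'(x_n)-K\big)^*F(x_n).$$

Consequently,

$$s_n=e_n+B^*Be_n+B^*y+w, \tag{3.7}$$

where

$$y=\frac{F(x_n)-F(x_\alpha)-Ke_n}{\sqrt\alpha},\qquad w=\frac{(F'(x_n)-K)^*F(x_n)+S_n-J'_\alpha(x_n)}{\alpha}.$$

By (2.1), (2.5) and (2.6),

$$\|y\|_1\le\frac{N_2\|e_n\|^2}{2\sqrt\alpha}\le\varepsilon\|e_n\|,\qquad\|w\|\le\varepsilon\|e_n\|+\varepsilon\eta_n.$$

Since $\|v\|+\|Bv\|_1\le\sqrt2|v|$, we obtain

$$|(s_n,v)-\langle e_n,v\rangle|\le\varepsilon\big(\sqrt2\|e_n\|+\eta_n\big)|v|,\qquad v\in H. \tag{3.8}$$

The choice $v=e_n$ gives $(1-\sqrt2\varepsilon)|e_n|\le(1+\varepsilon)\eta_n$. This implies (3.4) and the second inequality in (3.5). By (3.7), (3.2) and (3.4),

$$\|(I-\Pi)(s_n-e_n)\|\le(2\varepsilon+\varepsilon^{3/2})\|e_n\|+\varepsilon\eta_n\le4\varepsilon\eta_n.$$

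Finally, take $v=e_n-f_n\in M_n$. Then $\langle e_n,v\rangle=|v|^2$, and $|(s_n,v)|\le\varepsilon\eta_n|v|$ by (2.6). The right hand side of (3.8) is at most $3\varepsilon\eta_n|v|$. This proves (3.6). $\square$

## 4. Relaxation

We apply the following elementary lemma twice, in two different scalar products. The first application shows that most refinements contract the energy norm. The second shows that, at most of those refinements, the energy norm of the error is nearly equal to its norm in $H$.

**Lemma 4.1.** *Let $u_1,u_2,\dots$ be vectors of a Hilbert space with $\sum_j|(u_i,u_j)|\le\Gamma$ for all $i$. If $\Pi$ is an orthogonal projection of rank $d$, then $\sum_i\|\Pi u_i\|^2\le\Gamma d$.*

**Proof.** The Gram matrix of every finite subfamily has norm at most $\Gamma$. Hence $\sum_i(u_i,v)^2\le\Gamma\|v\|^2$ for all $v$. Sum this over an orthonormal basis of the range of $\Pi$. $\square$

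By (2.6) and (2.7), $\|(P_{n+1}-P_n)s_n\|\ge(\theta-\varepsilon)\eta_n>0$. The vectors

$$q_n=\frac{(P_{n+1}-P_n)s_n}{\|(P_{n+1}-P_n)s_n\|}\in M_{n+1}\cap M_n^\perp$$

are orthonormal in $H$. Call the index $n$ *good* if $\|\Pi q_n\|\le\varepsilon$. By Lemma 4.1, at most $d/\varepsilon^2$ indices are not good.

**Lemma 4.2.** *If $n$ is good, then*

$$\eta_n\le\frac{8a_n}{7\theta},\qquad|e_n-f_n|^2\le\varepsilon a_n^2,\qquad|e_n|^2\le(1+\varepsilon)a_n^2. \tag{4.1}$$

*If both $n$ and $n+1$ are good, then*

$$a_{n+1}\le\rho a_n,\qquad\text{where }\rho^2:=1-\theta^2+58\varepsilon\le r^2-42\varepsilon. \tag{4.2}$$

**Proof.** Let $n$ be good. For every index $k$,

$$(s_k-f_k,q_n)=\big((I-\Pi)(s_k-e_k),q_n\big)+(s_k-e_k,\Pi q_n)+(e_k-f_k,q_n).$$

So (3.5) and (3.6) give

$$|(s_k-f_k,q_n)|\le11\varepsilon\eta_k. \tag{4.3}$$

Take $k=n$. Since $(s_n,q_n)\ge(\theta-\varepsilon)\eta_n$,

$$a_n\ge(f_n,q_n)\ge(\theta-12\varepsilon)\eta_n\ge\tfrac78\theta\eta_n. \tag{4.4}$$

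By (3.6) it follows that $|e_n-f_n|^2\le21\varepsilon^2\theta^{-2}a_n^2\le\varepsilon a_n^2$. Together with (3.3), this proves (4.1).

Now let $n+1$ be good as well. Since $a_n\le|e_n|\le(1+3\varepsilon)\eta_n$, (4.4) implies

$$(f_n,q_n)\ge(\theta-15\varepsilon)a_n.$$

Since $q_n\in M_{n+1}$, (2.6) implies $|(s_{n+1},q_n)|\le\varepsilon\eta_{n+1}$. Using (4.3) with $k=n+1$, then (4.1) and $a_{n+1}\le a_n$, we get

$$|(f_{n+1},q_n)|\le12\varepsilon\eta_{n+1}\le14\varepsilon\theta^{-1}a_n.$$

Therefore

$$|f_n-f_{n+1}|\ge(f_n-f_{n+1},q_n)\ge(\theta-29\varepsilon/\theta)a_n>0.$$

By (3.3), $a_n^2-a_{n+1}^2\ge(\theta^2-58\varepsilon)a_n^2$. The bound for $\rho$ follows from (2.3). $\square$

**Theorem 4.1** (relaxation). *Let (2.1), (2.3), (3.1) and Assumption 2.1 hold. Then for every adaptive sequence there is a set $\mathcal E$ of steps with*

$$\#\mathcal E\le\frac{3\,d(\varepsilon\alpha)}{\varepsilon^2} \tag{4.5}$$

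*such that at every step $n\notin\mathcal E$*

$$\|x_{n+1}-x_\alpha\|\le r\|x_n-x_\alpha\|, \tag{4.6}$$

$$\frac{4\theta}{5\alpha}\|S_n\|\le\|x_n-x_\alpha\|\le\frac{1+3\varepsilon}{\alpha}\|S_n\|. \tag{4.7}$$

*The upper bound in (4.7) holds for all $n$. If $\|(I-P_k)\Pi\|\le\varepsilon$ for some $k$, then $\mathcal E$ contains no step $n\ge k$.*

**Proof.** Let $G$ be the set of steps $n$ for which $n$ and $n+1$ are both good. At most $2d/\varepsilon^2$ steps lie outside $G$. For $n\in G$ we have $a_n>0$ by (4.4), and we set $u_n=f_n/a_n$.

If $n<k$ are the $i$-th and the $j$-th members of $G$, then by (3.3) and (4.2)

$$0\le\langle u_n,u_k\rangle=a_k/a_n\le\rho^{\,j-i}.$$

Hence the row sums of the Gram matrix of these vectors in the energy product do not exceed

$$\frac{1+\rho}{1-\rho}\le\frac4{1-\rho^2}\le\frac{4}{42\varepsilon}\le\frac1\varepsilon.$$

Lemma 4.1 in the energy product gives $\sum_{n\in G}|\Pi u_n|^2\le d/\varepsilon$. Thus the inequality

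$$|\Pi f_n|^2\le\varepsilon a_n^2 \tag{4.8}$$

fails for at most $d/\varepsilon^2$ members of $G$. Let $\mathcal E$ consist of these members and of the steps outside $G$. Then (4.5) holds.

Let $n\notin\mathcal E$ be a step. By (4.8) and (4.1), $|\Pi e_n|\le2\sqrt\varepsilon a_n$. Hence, by (3.2),

$$a_n^2\le|e_n|^2=|\Pi e_n|^2+|(I-\Pi)e_n|^2\le4\varepsilon a_n^2+(1+\varepsilon)\|e_n\|^2,$$

and so

$$\|e_n\|^2\ge(1-5\varepsilon)a_n^2. \tag{4.9}$$

Using (4.1) at the index $n+1$, then (4.2) and (4.9), we obtain

$$\|e_{n+1}\|^2\le(1+\varepsilon)\rho^2a_n^2\le(r^2-41\varepsilon)a_n^2\le r^2\|e_n\|^2.$$

This is (4.6). The lower bound in (4.7) follows from (4.9) and (4.4), because $\frac78\sqrt{0.95}>\frac45$. The upper bound follows from (3.4).

Finally, suppose that $\|(I-P_k)\Pi\|\le\varepsilon$, and let $n\ge k$ be a step. Then $\|\Pi v\|\le\varepsilon\|v\|$ for all $v\in M_n^\perp$. Applying this to $q_n$ and $q_{n+1}$ shows that $n\in G$. The vector $v=(I+B^*B)f_n$ also lies in $M_n^\perp$. Hence, by (3.2),

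$$\|\Pi v\|\le\frac{\varepsilon}{1-\varepsilon}\|(I-\Pi)v\|\le\varepsilon\,\frac{1+\varepsilon}{1-\varepsilon}\,a_n\le2\varepsilon a_n.$$

Since $|\Pi f_n|^2=(\Pi v,\Pi f_n)\le\|\Pi v\|\,|\Pi f_n|$, we get (4.8). Thus $n\notin\mathcal E$. $\square$

**Remark 4.1.** The quantities in the theorem can be bounded a priori.

* If $\dim H_1<\infty$, then $\#\mathcal E\le3\varepsilon^{-2}\dim H_1$, whatever the value of $\alpha$.
* If $x_{glob}\in D$, then $\|K-F'(x_{glob})\|\le\varepsilon\sqrt\alpha$ by (2.5). So, if $F'(x_{glob})$ is compact, $d$ is at most the number of its singular values exceeding $0.9\sqrt{\varepsilon\alpha}$.
* Suppose that $\|(I-P_k)K^*\|\le Ch_k$, where $h_k$ is the maximal mesh size. This holds on shape regular meshes if $K^*$ is bounded into the Sobolev space $H^1(\Omega)$. Then $\|(I-P_k)\Pi\|\le Ch_k/\sqrt{\varepsilon\alpha}$. Thus $h_k\le\varepsilon^{3/2}\sqrt\alpha/C$ gives (4.6) at every step $n\ge k$. This should be compared with $h_k=O(\alpha^{7/2})$ in [3].

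The set $\mathcal E$ is not known during a computation. Nevertheless, relaxation can be certified from computed quantities. Fix any $\kappa\in(0,1)$ and put $n_0=0$. Let $n_{j+1}$ be the least index $k>n_j$, if there is one, such that

$$\|S_k\|\le\frac{\kappa\alpha}{3}\,\|x_k-x_{n_j}\|. \tag{4.10}$$

**Theorem 4.2.** *Let the conditions of Theorem 4.1 hold, and set*

$$\ell=\left\lceil\frac{\ln(7/(\theta\kappa))}{\ln(1/r)}\right\rceil,\qquad\ell'=\left\lceil\frac{\ln(1+\|K\|^2/\alpha)}{2\ln(1/r)}\right\rceil.$$

*Then for every $j\ge1$ for which $n_j$ is defined,*

$$\|x_{n_j}-x_\alpha\|\le\kappa\|x_{n_{j-1}}-x_\alpha\|,\qquad n_j\le\ell j+(1+\ell')\frac{3\,d(\varepsilon\alpha)}{\varepsilon^2}.$$

*If the adaptive sequence is infinite, then all $n_j$ are defined.*

**Proof.** Write $n=n_j$. If $k$ satisfies (4.10), then by (3.4)

$$\|e_k\|\le\tfrac\kappa2\big(\|e_k\|+\|e_n\|\big).$$

Hence $\|e_k\|\le\kappa\|e_n\|$.

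Conversely, (4.10) holds whenever $\eta_k\le\kappa\|e_n\|/5$, because then $\|x_k-x_n\|\ge3\|e_n\|/5$ by (3.4). Let $k>n$ be a step outside $\mathcal E$, and suppose that $[n,k)$ contains $l$ steps outside $\mathcal E$. By Lemma 4.2,

$$\eta_k\le\frac{8}{7\theta}\,r^la_n.$$

If $n\notin\mathcal E$, then $a_n\le1.03\|e_n\|$ by (4.9), and so (4.10) holds for $l\ge\ell$. In all cases $a_n\le(1+\|K\|^2/\alpha)^{1/2}\|e_n\|$, and so (4.10) holds for $l\ge\ell+\ell'$.

Since $\mathcal E$ is finite, $n_{j+1}$ exists for an infinite sequence. Moreover, $[n_j,n_{j+1})$ contains at most $\ell$ steps outside $\mathcal E$ if $n_j\notin\mathcal E$, and at most $\ell+\ell'$ such steps otherwise. Summation gives $n_j\le\ell j+(1+\ell')\#\mathcal E$. $\square$

## 5. Sharpness

We now show that the exceptional set cannot be removed and that the range of $r$ cannot be enlarged. It suffices to consider the linear problems

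$$F(x)=K(x-\bar x),\qquad x_{glob}=\bar x,\qquad D=H=H_1, \tag{5.1}$$

with exact minimizers and exact gradients. Put $A=I+K^*K/\alpha$. Then $x_\alpha=\bar x$ and $s_n=Ae_n$. The error $e_n$ is characterized by

$$e_n+\bar x\in M_n,\qquad Ae_n\perp M_n. \tag{5.2}$$

Multiplying $\bar x$ by a small positive number places all $x_n$ in $U$, for any given $N_2$ and $\varepsilon$. It affects neither (2.7) nor the ratios of errors.

**Theorem 5.1.** *Let $M_0\subsetneq M_1\subsetneq\cdots$ be an infinite sequence of finite dimensional subspaces of $H$. Let $\alpha>0$, $\theta\in(0,1)$, and let $\sigma_1\ge\sigma_2\ge\dots>0$ tend to zero. For each of the statements (a), (b) there is a problem (5.1), with a compact $K$ whose nonzero singular values are the $\sigma_j$, such that $S_n\ne0$ and (2.7) hold for all $n$ and the statement is true.*

*(a) For every $n$, $\|x_{n+1}-x_\alpha\|>\sqrt{1-\theta^2}\,\|x_n-x_\alpha\|$.*

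*(b) For every $r\in(0,1)$, the estimate (1.1) fails at no fewer than $d\big(2r\alpha/(1-r)\big)$ steps.*

**Proof.** Choose unit vectors $\phi_k\in M_k\cap M_{k-1}^\perp$, $k\ge1$. Put $\mu=\sqrt{1-\theta^2}$ and $b_j=\sigma_j^2/\alpha$.

(a) Let $K=\sum_k\sigma_k(\cdot,\phi_k)\phi_k$ and $\bar x=-\sum_k\mu^k(1+b_k)^{-1}\phi_k$. By (5.2),

$$e_n=\sum_{k>n}\frac{\mu^k}{1+b_k}\phi_k,\qquad s_n=\sum_{k>n}\mu^k\phi_k.$$

So (2.7) holds with equality. Since the positive numbers $b_k$ decrease to zero,

$$\|e_{n+1}\|^2=\mu^2\sum_{k>n}\frac{\mu^{2k}}{(1+b_{k+1})^2}>\mu^2\|e_n\|^2.$$

(b) Let $v_j=(\phi_{2j-1}+\phi_{2j})/\sqrt2$ and $K=\sum_j\sigma_j(\cdot,v_j)v_j$. Denote

$$t_j=\frac{b_j}{2+b_j},\qquad z_j=\frac{\phi_{2j-1}-t_j\phi_{2j}}{1+t_j},\qquad z_j'=\frac{\phi_{2j}-t_j\phi_{2j-1}}{1+t_j}.$$

In the basis $\phi_{2j-1},\phi_{2j}$ of their span, $A$ has the matrix

$$\frac1{1-t_j}\begin{pmatrix}1&t_j\\t_j&1\end{pmatrix}.$$

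Hence $Az_j=\phi_{2j-1}$ and $Az_j'=\phi_{2j}$. Also, $z_j+t_jz_j'=(1-t_j)\phi_{2j-1}$.

Define $w_1=1$, $w_{j+1}=\mu t_jw_j$ and $\bar x=-\sum_jw_jz_j$. Then (5.2) is satisfied by

$$e_{2j-2}=\sum_{i\ge j}w_iz_i,\qquad e_{2j-1}=-t_jw_jz_j'+e_{2j},$$

and

$$s_{2j-2}=w_j\phi_{2j-1}+s_{2j},\qquad s_{2j-1}=-t_jw_j\phi_{2j}+s_{2j},\qquad s_{2j}=\sum_{i>j}w_i\phi_{2i-1}.$$

For $n=2j-2$ and $n=2j-1$ we have $\|P_{n+1}s_n\|\ge t_jw_j$ and

$$\|(I-P_{n+1})s_n\|^2=\|s_{2j}\|^2\le t_j^2w_j^2\,\mu^2/\theta^2.$$

This gives (2.7). The vectors $z_j$ and $z_j'$ have equal norms and are orthogonal to $e_{2j}$. Therefore $\|e_{2j-1}\|\ge t_j\|e_{2j-2}\|$. Finally, $t_j>r$ exactly when $\sigma_j^2>2r\alpha/(1-r)$. $\square$

Thus, for fixed $\theta<1$, $r$ and $\varepsilon$ satisfying (2.3) and for prescribed singular values, the largest possible number of failures of (1.1) lies between

$$d\Big(\frac{2r\alpha}{1-r}\Big)\qquad\text{and}\qquad\frac{3}{\varepsilon^2}\,d(\varepsilon\alpha).$$

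As $\alpha\to0$, its exact order is $\alpha^{-1/(2p)}$ if $\sigma_j\asymp j^{-p}$, and $(\ln(1/\alpha))^{1/p}$ if $\sigma_j\asymp\exp(-cj^p)$, where $c,p>0$.

**Remark 5.1.** At an exceptional step the error may even grow by a factor of order $\alpha^{-1/2}$, although the new subspace contains the whole gradient. Take $H=\mathbb R^3$, $\alpha<1$ and $A=\operatorname{diag}(1,1/\alpha,2/\alpha)$, so that $\|K\|^2\le2$. Let $M_0=\{0\}$ and $e_0=(0,2,-1)$, and let $M_1$ be the plane orthogonal to $(\sqrt\alpha,1,1)$. Then $s_0\in M_1$, while (5.2) gives $e_1=\frac15(2/\sqrt\alpha,2,1)$.

## 6. The Number of Elements

Relaxation would be of little use if it required excessive refinement. Let $H=L_2(\Omega)$, and let $\mathbb T$ be a family of conforming refinements of $T_0$ that contains $T_0$ and whose finite element spaces have a dense union. Write $P_T$ for the orthogonal projection onto the space of the mesh $T$. We assume that any $T,T'\in\mathbb T$ have a common refinement in $\mathbb T$ with at most $\#T+\#T'-\#T_0$ elements. Newest vertex bisection has this property [5,15]. For $\beta>0$ put

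$$\|x\|_{\mathcal A^\beta}=\sup_{k=0,1,\dots}\ (k+1)^\beta\min_{T\in\mathbb T,\ \#T-\#T_0\le k}\|x-P_Tx\|,$$

where only finitely many meshes are assumed to compete for each $k$.

We call the refinements *nearly minimal* if, for some $C_0$ and all $n$,

$$\#T_{n+1}-\#T_n\le C_0(\#T-\#T_n) \tag{6.1}$$

for every refinement $T\in\mathbb T$ of $T_n$ with $\|(I-P_T)S_n\|\le8\varepsilon\|S_n\|$. For example, if $\theta^2+64\varepsilon^2\le1$, then a refinement with the fewest elements subject to (2.7) satisfies (6.1) with $C_0=1$.

The proof below follows the comparison argument of Stevenson [15]; see also [12]. That argument normally requires $\theta$ to be small in terms of the condition number. For the Poisson problem the smallness of the bulk parameter was recently removed by Diening and Storn [8]. Here the dependence on the condition number is avoided by means of (3.5).

**Theorem 6.1.** *Let the conditions of Theorem 4.1 hold for an infinite adaptive sequence on meshes $T_n\in\mathbb T$ with nearly minimal refinements. If $\|x_\alpha\|_{\mathcal A^\beta}<\infty$, then*

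$$\limsup_{n\to\infty}\ (\#T_n)^\beta\|x_n-x_\alpha\|\le\frac{2C_0^\beta}{\varepsilon(1-r^{1/\beta})^\beta}\,\|x_\alpha\|_{\mathcal A^\beta}.$$

**Proof.** Since $\Pi$ has finite rank, there is $T^\circ\in\mathbb T$ with $\|(I-P_{T^\circ})\Pi\|\le\varepsilon$. Fix $k$. By the definition of $\|\cdot\|_{\mathcal A^\beta}$, there is $T'\in\mathbb T$ with

$$\|x_\alpha-P_{T'}x_\alpha\|\le\varepsilon\eta_k,\qquad\#T'-\#T_0\le\Big(\frac{\|x_\alpha\|_{\mathcal A^\beta}}{\varepsilon\eta_k}\Big)^{1/\beta}.$$

Let $T$ be a common refinement of $T_k$, $T^\circ$ and $T'$ with $\#T-\#T_k\le\#T^\circ+\#T'-2\#T_0$. Since $(I-P_T)e_k=-(I-P_T)x_\alpha$, (3.5) gives

$$\|(I-P_T)s_k\|\le\|(I-P_T)x_\alpha\|+\|(I-P_T)\Pi(s_k-e_k)\|+\|(I-\Pi)(s_k-e_k)\|\le8\varepsilon\eta_k.$$

So (6.1) applies. All large indices are good, and hence all $a_k$ are positive. Sum (6.1) over $k<n$ and use $a_k\le1.03\eta_k$:

$$a_n^{1/\beta}\,\#T_n\le a_n^{1/\beta}\big(\#T_0+C_0n\,\#T^\circ\big)+C_0\Big(\frac{1.03\|x_\alpha\|_{\mathcal A^\beta}}{\varepsilon}\Big)^{1/\beta}\sum_{k<n}\Big(\frac{a_n}{a_k}\Big)^{1/\beta}.$$

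By Lemma 4.2, $a_{n+1}\le ra_n$ and $\|e_n\|\le1.01a_n$ for all large $n$. Thus the first term on the right tends to zero, and the upper limit of the sum is at most $(1-r^{1/\beta})^{-1}$. Raising to the power $\beta$ completes the proof. $\square$

The index at which this asymptotic behavior begins may depend on $\alpha$.

## 7. The Coefficient Inverse Problem

Let $\Omega,\Omega_1\subset\mathbb R^m$, $m=2,3$, be bounded domains with $\overline\Omega\subset\Omega_1$ and $\partial\Omega_1\in C^\infty$. Let $\Sigma=\partial\Omega_1\times(0,T)$, where $T$ now denotes the observation time. Fix constants $0<c_-<c_0<c_+$. For a coefficient with $c_-\le c\le c_+$ and $c=c_0$ outside $\Omega$, let $u_c$ solve the state problem of [3],

$$c\,u_{tt}=\Delta u\ \text{ in }\Omega_1\times(0,T),\qquad u|_{t=0}=u_t|_{t=0}=0,\qquad\partial_nu|_\Sigma=p.$$

We assume that $p\in C^\infty(\overline\Sigma)$ and that $p$ vanishes near $t=0$. This is more regularity of $p$ than [3] requires. The measured trace $g$ need only belong to $H_1=L_2(\Sigma)$.

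Let $H$ be any finite dimensional subspace of $L_\infty(\Omega)$ with the scalar product of $L_2(\Omega)$, for instance the finest available finite element space. Its elements are extended by zero. Let $D$ be the set of $x\in H$ for which the essential range of $c_0+x$ lies in $(c_-,c_+)$. This set is open and convex. With a smooth cut-off function $\zeta(t)$, define

$$F(x)=\zeta\,\big(g-u_{c_0+x}|_\Sigma\big).$$

**Theorem 7.1.** *The operator $F$ satisfies (2.1). For every $\nu>0$ there is $C_\nu$ such that, for all $x\in D$ and $t>0$, at most $C_\nu t^{-\nu}$ singular values of $F'(x)$ exceed $\sqrt t$. The constants $N_2$ and $C_\nu$ are independent of $H$, $g$ and $\alpha$. Consequently, under (2.3) and Assumption 2.1, every adaptive sequence satisfies (4.6) and (4.7) at all but at most $3C_\nu\varepsilon^{-2-\nu}\alpha^{-\nu}$ steps.*

**Proof.** All functions of time below are smooth in time and vanish near the initial moment. The constants depend on $c$ only through $c_0$ and $c_\pm$.

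Let $R_cf$ be the solution of $cv_{tt}-\Delta v=f$ with zero initial and Neumann data, and put

$$[v]_j=\max_{i\le j}\ \max_{[0,T]}\|\partial_t^iv\|_{H^2(\Omega_1)}.$$

Differentiate the equation in time and apply the energy inequality [14, Chapter 4]. Then apply the $H^2$ estimate for the Neumann problem to $\Delta\partial_t^iv=c\,\partial_t^{i+2}v-\partial_t^if$. This gives

$$[R_cf]_j\le C_j\max_{i\le j+1}\ \max_{[0,T]}\|\partial_t^if\|_{L_2(\Omega_1)}.$$

Subtracting from $u_c$ a smooth function with normal derivative $p$, we also obtain $[u_c]_j\le C_j$.

For $b\in H$ let $G_c(b)v=-R_c(bv_{tt})$. Since $H^2(\Omega_1)\subset L_\infty(\Omega_1)$,

$$[G_c(b)v]_j\le C_j\|b\|\,[v]_{j+3}. \tag{7.1}$$

Subtracting the equations for two coefficients $c,c'\in c_0+D$ gives

$$u_{c'}-u_c=G_c(c'-c)u_{c'},\qquad R_{c'}-R_c=G_c(c'-c)R_{c'}.$$

It follows that

$$u_{c+b}-u_c-G_c(b)u_c=G_c(b)^2u_{c+b},$$

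$$G_{c'}(b)u_{c'}-G_c(b)u_c=G_c(b)G_c(c'-c)u_{c'}+G_c(c'-c)G_{c'}(b)u_{c'}.$$

By (7.1) and the trace theorem, the first identity shows that $F'(x)b=-\zeta\,G_c(b)u_c|_\Sigma$, where $c=c_0+x$. The second one yields (2.1).

Now let $v=G_c(b)u_c$, so that $[v]_j\le C_j\|b\|$ for all $j$. Outside $\overline\Omega$ we have $\Delta\partial_t^jv=c_0\partial_t^{j+2}v$, with zero Neumann data on $\partial\Omega_1$. Apply elliptic regularity repeatedly in shrinking neighborhoods of $\partial\Omega_1$, and then take the trace. This gives

$$\|F'(x)b\|_{H^k(\Sigma)}\le C_k\|b\|\qquad\text{for every }k.$$

The manifold $\Sigma$ has dimension $m$. Hence the $j$-th singular value of the embedding $H^k(\Sigma)\subset L_2(\Sigma)$ is $O(j^{-k/m})$; see [10, Chapter 3]. Therefore the $j$-th singular value of $F'(x)$ is at most $C_kj^{-k/m}$. Choosing $k\ge m/(2\nu)$ proves the bound for the counting function. The last assertion follows from Theorem 4.1. $\square$
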